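# On approximate lower Lipschitz continuity of minimal points under almost every linear tilt

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Gamma:\mathbb R^m\to\mathbb R^k$ be a set-valued mapping with σ-compact graph, and let $\mathbb R^k$ be ordered by a closed convex pointed cone with nonempty interior. We study the minimal points of the tilted sets $\Gamma_L(u)=\{y: y\in\Gamma(u+Ly)\}$. For $k\ge2$, almost every matrix $L$ and almost every $u$, the minimal point multifunction is lower Lipschitz at $\mathcal H^{k-1}$-almost every minimal point, along a set of parameters of density one. The $(k-1)$-th power of the Lipschitz constant is locally integrable in $(L,u,y)$, with a bound independent of $\Gamma$. The exponent $k-1$ is optimal, and for $k=1$ the constant may be infinite almost everywhere. For $k=2$ the graph of the multifunction has Hausdorff dimension at most $m+1$ for almost every $L$, yet its $(m+1)$-dimensional measure may be non-σ-finite for every $L$.

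**Keywords:** minimal points, Lipschitz continuity, vector optimization, rectifiability, visible parts.

**2020 Mathematics Subject Classification:** 90C29, 90C31, 28A75, 28A78.

## 1 Introduction

Let $U=\mathbb R^m$, $Y=\mathbb R^k$, where $m,k\ge1$. Throughout, $\mathcal K\subset Y$ is a closed convex pointed cone with nonempty interior. For a set $D$ and a pointed convex cone $C$, we write $Min(D|C)$ for the set of $z\in D$ such that $z-C$ contains no other point of $D$. A set-valued mapping $\Gamma:U\to Y$ has the minimal point multifunction $M(u)=Min(\Gamma(u)|\mathcal K)$.

Bednarczuk [1] showed, in normed spaces, that $M$ is lower Lipschitz at $u_0$ under three hypotheses. The first is that strictly minimal points are dense in $M(u_0)$ and the modulus of minimality is at least linear. The other two are the domination property and the Lipschitz continuity of $\Gamma$ at $u_0$.

We ask what remains true when all three are dropped. For one fixed mapping Lipschitz behaviour can fail almost everywhere (Example 5.2), so we allow a linear tilt. For $L\in\mathbb R^{m\times k}$ put
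$$\Gamma_L(u)=\{y: y\in\Gamma(u+Ly)\},\qquad M_L(u)=Min(\Gamma_L(u)|\mathcal K).$$
In a problem with objective $f$ and constraint $g(x)=u$, this replaces $g$ by $g-Lf$.

Assuming only that $k\ge2$ and that the graph of $\Gamma$ is σ-compact (for instance, closed), we prove the following.

- For almost every $L$ and $u$, the multifunction $M_L$ is approximately lower Lipschitz at $\mathcal H^{k-1}$-almost every point of the front $M_L(u)$. The local moment of order $k-1$ of the constant has a bound independent of $\Gamma$ (Theorem 3.2).
- No higher moment need be finite (Theorem 3.3).
- The graph of $M_L$ has Hausdorff dimension at most $m+k-1$ for almost every $L$ (Theorem 4.1). For $k=2$ it may nevertheless have non-σ-finite area for every $L$ (Theorem 4.2). So with two objectives the Lipschitz estimate holds although the graph need not be rectifiable.

For $k=1$ the first statement is false (Example 5.1). In this sense vector problems are more regular than scalar ones. The estimate is pointwise and holds almost everywhere, so it does not contain the uniform conclusion of [1]. It says nothing about fronts of $\mathcal H^{k-1}$-measure zero.

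Hölder and Lipschitz estimates for minimal points are known under growth conditions [1, 2, 3] and for linear problems, see e.g. [4]. Almost everywhere continuity is known for closed-valued semialgebraic multifunctions [6].

For arbitrary compact sets in $\mathbb R^n$ the closest results concern visible parts, which are the minimal points with respect to a ray. They were conjectured to have dimension at most $n-1$ in almost every direction (see [10, 5]). Orponen [15] disproved this in the plane. After the bounds of Orponen [14] and Dąbrowski [5], Orponen and Rutar obtained the sharp planar bound $3/2$, and He, Jian and Liang deduced $n-\frac12$ in $\mathbb R^n$ (see [9] for both). Theorem 4.1 shows that the conjectured bound is true for cones of dimension at least two.

We borrow from [14] the idea of comparing a ray with a thin tube by Fourier analysis. The smoothing estimate for $k$-planes goes back to Falconer [7]. The additional ingredient here is the simultaneous use of several independent rays of the cone.

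For $y_0\in M_L(u_0)$, let $\ell_L(u_0,y_0)$ be the infimum of the numbers $c>0$ such that
$$\operatorname{dist}(y_0,M_L(u))\le c\,|u-u_0|$$
for all $u$ outside a set of Lebesgue density zero at $u_0$. Here $\operatorname{dist}(y_0,\emptyset)=\inf\emptyset=\infty$. We call $M_L$ **approximately lower Lipschitz** at $(u_0,y_0)$ if $\ell_L(u_0,y_0)<\infty$. Integrals of $\ell_L$ may be read as upper integrals, since every estimate below compares $\ell_L$ with a Borel function.

## 2 Measures on minimal points

Let $Z=U\times Y$ and $n=m+k$. Let $A\subset Z$ be the graph of $\Gamma$, assumed σ-compact. Put
$$\Phi_L(u,y)=(u+Ly,y),\qquad \mathcal K_L=\{(Ly,y):y\in\mathcal K\},\qquad E_L=Min(A|\mathcal K_L).$$
The map $\Phi_L$ has determinant one and sends the graph of $M_L$ onto $E_L$.

Fix $R>0$, let $P=\{L:\|L\|\le R\}$, and let $dL$ be Lebesgue measure on $P$, normalized to have mass one. The set
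$$\mathcal E=\{(L,z):L\in P,\ z\in E_L\}$$
is a difference of two σ-compact sets, hence Borel. We use without comment that analytic sets are universally measurable [11].

We write $\mathcal H^s$ for Hausdorff measure, $|D|$ for the Lebesgue measure of $D$, and $B(z,r)$ for an open ball. Further, $\mathcal D_t$ is the family of half-open dyadic cubes of side $t$, and $\pi_\zeta$ is the orthogonal projection onto $\zeta^\perp$. The notation $a\lesssim b$ means $a\le Cb$ with a constant $C$.

**Definition 2.1.** (Minimal family) A *minimal family of order $s$* is a family $(\nu_L)_{L\in P}$ of finite measures on $Z$, Borel in $L$, such that

(i) there is a compact set $\mathcal C\subset\mathcal E$ such that each $\nu_L$ is carried by $\{z:(L,z)\in\mathcal C\}$,

(ii) $\nu_L(B(z,r))\lesssim r^s$ uniformly in $L,z,r$,

(iii) the measure $\bar\nu=\int_P\nu_L\,dL$ has mass $\kappa>0$.

We denote by $X\subset A$ the projection of $\mathcal C$ to $Z$.

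Fix a unit vector $e_0\in\operatorname{int}\mathcal K$ and let $y^\perp$ be the projection of $y\in Y$ onto $e_0^\perp$. Nonzero differences of points of $M_L(u)$ avoid $\pm\mathcal K$. Hence $y\mapsto y^\perp$ is bi-Lipschitz on $M_L(u)$, with a constant depending only on $\mathcal K$. In particular, the linear map $\Psi_L$ given by $\Psi_L(\Phi_L(u,y))=(u,y^\perp)$ is injective on $E_L$.

**Definition 2.2.** (Front measure) For Borel sets $D\subset Z$ put $\eta_L(D)=|\Psi_L(E_L\cap D)|$, the Lebesgue measure being taken in $U\times e_0^\perp$.

By the Lusin–Souslin and Fubini theorems, $\eta_L$ is a measure and is Borel in $L$. It satisfies $\eta_L(B(z,r))\lesssim r^{n-1}$. For Borel functions $g\ge0$,
$$\int g\,d\eta_L\le\int_U\int_{M_L(u)}g(\Phi_L(u,y))\,d\mathcal H^{k-1}(y)\,du\le C(\mathcal K)\int g\,d\eta_L. \tag{1}$$

Let $k\ge2$. Choose $a_1,a_2\in Y$ and a closed ball $B_0\subset Y$ centred at $0$ with two properties. The balls $a_i+B_0$ are disjoint and lie in $\operatorname{int}\mathcal K$, and $a_1+b$, $a_2+b$ are linearly independent for each $b\in B_0$. Put
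$$\Theta=\{(v,e)\in Z: e\in(a_1+B_0)\cup(a_2+B_0),\ |v|\le R|e|\},$$
$$\omega(\delta)=\int_\Theta\mathcal H^{n-1}\big(\pi_\zeta(X+B(0,n\delta))\big)\,d\zeta .$$

**Proposition 2.3.** *Let $k\ge2$ and let $(\nu_L)$ be a minimal family of order $s$. Then*

(a) *$s\le n-1$;*

(b) *if $s=n-1$ and $\nu_L\le\eta_L$ for all $L$, then for all dyadic $\delta\le1$ and all $T\ge1$*
$$\kappa\lesssim\omega(\delta)\Big[T\Big(\delta^{1-n}\max_{Q\in\mathcal D_\delta}\bar\nu(Q)\Big)^{1/2}+T^{-1/2}\Big], \tag{2}$$
*with a constant independent of $\delta$ and $T$.*

**Proof.** Constants may depend on $\mathcal K,m,R$ and the family. The letters $Q,Q'$ denote cubes of $\mathcal D_\delta$ of positive $\bar\nu$-measure, with centres $c_Q,c_{Q'}$.

**I. An auxiliary measure.** Put $h(Q)=\sup_L\nu_L(Q)$, so that $\bar\nu(Q)\le h(Q)\lesssim\delta^s$. Choose $L_Q$ with $\nu_{L_Q}(Q)\ge h(Q)/2$. Let $\mu$ be the sum over $Q$ of multiples of $\nu_{L_Q}|_Q$, normalized so that
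$$\mu(Q)=\big(h(Q)\,\bar\nu(Q)\big)^{1/2}.$$
Then $\mu$ is carried by $X$ and does not depend on $L$. A dyadic subcube of $Q$ of side $t$ has $\mu$-measure $\lesssim(\bar\nu(Q)/h(Q))^{1/2}t^s$. Hence $\sum_{I\in\mathcal D_t}\mu(I)^2\lesssim\kappa t^s$ for dyadic $t\le\delta$.

For any finite measure $\lambda$, Plancherel's theorem applied to the convolution of $\lambda$ with a bump of scale $t$ gives
$$\int_{|\xi|\le1/t}|\hat\lambda|^2\lesssim t^{-n}\sum_{I\in\mathcal D_t}\lambda(I)^2.$$
Therefore, for dyadic $t\le\delta$,
$$\int_{|\xi|\le1/t}|\hat\mu|^2\,d\xi\lesssim\kappa t^{s-n},\qquad \int_P\int_{|\xi|\le1/t}|\hat\nu_L|^2\,d\xi\,dL\lesssim\kappa t^{s-n}. \tag{3}$$

**II. Few points are nearly dominated.** Let
$$D_0=\{\tau(a_i+b):1\le\tau\le2,\ b\in B_0,\ i=1,2\}.$$
Take a smooth probability density $\chi$ on $Y$, compactly supported in $\operatorname{int}\mathcal K$ and positive on $\frac12D_0$. Then $\chi*\chi\gtrsim1$ on $D_0$. Let $\sigma_{L,r}$ be the image of $\chi(y)\,dy$ under $y\mapsto r(Ly,y)$.

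Take $0\le\varphi\in C_c^\infty(Z)$ with $\varphi\ge1$ on the closed ball about $0$ of radius $2+\sqrt n+\max_\Theta|\zeta|$. Put $\varphi_\varepsilon=\varepsilon^{-n}\varphi(\cdot/\varepsilon)$ and
$$J(r,\varepsilon)=\int_P\int\mu*\sigma_{L,r}*\sigma_{L,r}*\varphi_\varepsilon\;d\nu_L\,dL .$$
By minimality, the compact set
$$\{z-r(Ly,y):(L,z)\in\mathcal C,\ y\in\operatorname{supp}(\chi*\chi)\}$$
misses $X$. So for each $r$ there is $\varepsilon<\delta$ with $J(r,\varepsilon)=0$. This is a uniform form of the strict minimality of [1], and no rate for it is needed. By Parseval's formula,
$$J(r,\delta)=\int_P\int\hat\mu\,\hat\sigma_{L,r}^{\,2}\,\big(\hat\varphi(\delta\xi)-\hat\varphi(\varepsilon\xi)\big)\,\overline{\hat\nu_L}\;d\xi\,dL . \tag{4}$$

For $\xi=(\xi_U,\xi_Y)$ we have $\hat\sigma_{L,r}(\xi)=\hat\chi(r(L^{\top}\xi_U+\xi_Y))$. If $|\xi_Y|\ge2R|\xi_U|$, the argument of $\hat\chi$ has length $\gtrsim r|\xi|$. Otherwise $|\xi_U|\gtrsim|\xi|$, and the distribution of $L^{\top}\xi_U$ in $Y$ has density $\lesssim|\xi|^{-k}$. In both cases
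$$\int_P|\hat\sigma_{L,r}(\xi)|^2dL\lesssim\min\{1,(r|\xi|)^{-k}\}\le(r|\xi|)^{-2}.$$
Also $|\hat\varphi(\delta\xi)-\hat\varphi(\varepsilon\xi)|\lesssim\min\{1,\delta|\xi|\}$.

Split (4) into the ball $|\xi|\le1/\delta$ and the shells $1/(2t)<|\xi|\le1/t$ with dyadic $t<\delta$. Apply the Cauchy–Schwarz inequality on each, keeping one factor $\hat\sigma_{L,r}$ with $\hat\nu_L$. By (3),
$$rJ(r,\delta)\lesssim\sum_{t\le\delta}t\,(\kappa t^{s-n})^{1/2}\Big(\int_P\int_{|\xi|\le1/t}|\hat\nu_L\,\hat\sigma_{L,r}|^2d\xi\,dL\Big)^{1/2}.$$
If $s>n-1$, the second estimate in (3) yields
$$rJ(r,\delta)\lesssim\kappa\,\delta^{s-n+1}. \tag{5}$$

Under the assumptions of (b), work in the coordinates given by $\Phi_L$. The measure $\eta_L*\sigma_{L,r}$ has at $(u,y)$ the density
$$\int r^{-k}\chi\big((y-y_u(x))/r\big)\,dx,$$
where $y_u(x)$ is the point of $M_L(u)$ with projection $x\in e_0^\perp$, when it exists. Only $x$ with $|x-y^\perp|\lesssim r$ contribute, so this density is $\lesssim1/r$. Thus $\|\nu_L*\sigma_{L,r}\|_2^2\lesssim\nu_L(Z)/r$, and
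$$rJ(r,\delta)\lesssim\kappa\,(\delta/r)^{1/2}. \tag{6}$$

**III. Two rays.** For $(v,e)\in\Theta$, let $w_Q(v,e)$ be the density at $v$ of the image of $\nu_L(Q)\,dL$ under $L\mapsto Le$. Fubini's theorem provides a jointly measurable version, and $\int w_Q(v,e)\,dv=\bar\nu(Q)$. Put $\tilde w_Q=\min\{w_Q,\mu(Q)\}$. We claim that
$$\int_\Theta\tilde w_Q\,d\zeta\gtrsim\bar\nu(Q). \tag{7}$$

Fix $b\in B_0$ and $\Lambda\ge1$. Let $e_i=a_i+b$ and $H_i=\{v:w_Q(v,e_i)>\Lambda\mu(Q)\}$. By Chebyshev's inequality,
$$|H_1||H_2|\le\frac{\bar\nu(Q)^2}{\Lambda^2\mu(Q)^2}=\frac{\bar\nu(Q)}{\Lambda^2h(Q)}.$$
Since $e_1,e_2$ are independent, the distribution of $(Le_1,Le_2)$ in $U\times U$ has a density bounded uniformly in $b$. Hence, for a large constant $\Lambda$,
$$\int_{\{Le_1\in H_1,\ Le_2\in H_2\}}\nu_L(Q)\,dL\le Ch(Q)|H_1||H_2|\le\tfrac12\bar\nu(Q).$$
It follows that $\sum_i\int_{U\setminus H_i}w_Q(v,e_i)\,dv\ge\frac12\bar\nu(Q)$. Off $H_i$ we have $\tilde w_Q\ge w_Q/\Lambda$, and integration in $b$ gives (7).

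**IV. Counting pairs in tubes.** For $\zeta\in\Theta$ and $x\in\zeta^\perp$ put
$$g(\zeta,x)=\sum_Q\tilde w_Q(\zeta)\,\mathbf 1_{\{|x-\pi_\zeta c_Q|\le\delta\}}.$$
By (7), $\iint g\gtrsim\kappa\delta^{n-1}$. Moreover, $g$ vanishes outside a set of measure $\omega(\delta)$. The Cauchy–Schwarz inequality gives
$$\kappa^2\lesssim\omega(\delta)\,\delta^{1-n}\int_\Theta\sum_{Q\sim Q'}\tilde w_Q\tilde w_{Q'}\,d\zeta, \tag{8}$$
where $Q\sim Q'$ means that $c_Q-c_{Q'}=\tau_0\zeta+x$ with $\tau_0\in\mathbb R$, $x\perp\zeta$ and $|x|\le2\delta$.

For given $Q$ and $\zeta$ there are $\lesssim T$ such cubes $Q'$ with $|\tau_0|\le T\delta$. These pairs contribute $\lesssim T\kappa\max_Q\mu(Q)$ to the integral in (8).

For the other pairs we may assume by symmetry that $T\delta<\tau_0\lesssim1$. If $z\in Q$ and $z'\in Q'$, then $\varphi_\delta(z-z'-\tau\zeta)\ge\delta^{-n}$ for $\tau\in[\tau_0,\tau_0+\delta]$. So
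$$1\le\delta^{n-1}\int_{T\delta}^{C}\varphi_\delta(z-z'-\tau\zeta)\,d\tau .$$
Use $\tilde w_Q\tilde w_{Q'}\le w_Q\,\mu(Q')$ and the definition of $w_Q$. With $e_i=a_i+b$, these pairs contribute at most a constant times
$$\delta^{n-1}\sum_{i}\int_P\iint\int_{B_0}\int_{T\delta}^{C}\varphi_\delta\big(z-z'-\tau(Le_i,e_i)\big)\,d\tau\,db\,d\mu(z')\,d\nu_L(z)\,dL .$$
Cover the range of $\tau$ by the intervals $[r,2r]$ with $r=2^jT\delta\le C$, $j\ge0$. The image of $d\tau\,db$ on $[r,2r]\times B_0$ under $(\tau,b)\mapsto(\tau/r)(a_i+b)$ has density at most $r\mathbf 1_{D_0}\lesssim r\,\chi*\chi$. So the last display is $\lesssim\delta^{n-1}\sum_r rJ(r,\delta)$, and (8) becomes
$$\kappa^2\lesssim\omega(\delta)\Big[T\kappa\,\delta^{1-n}\max_Q\mu(Q)+\sum_r rJ(r,\delta)\Big]. \tag{9}$$

Suppose that $s>n-1$ and take $T=1$. We have $\omega(\delta)\lesssim1$ and $\mu(Q)\lesssim\delta^s$. So (5) and (9) give $\kappa\lesssim\delta^{s-n+1}\log(2/\delta)$, which is false for small $\delta$. This proves (a). Statement (b) follows from (6), (9) and $\mu(Q)\lesssim(\delta^{n-1}\bar\nu(Q))^{1/2}$. ∎

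## 3 Lower Lipschitz continuity

We first show that, up to null sets, the fronts lie on hypersurfaces which do not depend on the tilt.

**Theorem 3.1.** *Let $\Gamma:\mathbb R^m\to\mathbb R^k$ be a set-valued mapping. If*

(i) *$k\ge2$,*

(ii) *the graph of $\Gamma$ is σ-compact,*

*then there are countably many $C^1$ hypersurfaces $S_j\subset Z$ such that, for almost every $L$ and almost every $u$,*
$$(u+Ly,y)\in\bigcup_jS_j\quad\text{for }\mathcal H^{k-1}\text{-almost every }y\in M_L(u).$$

**Proof.** Since $R$ is arbitrary, by (1) it suffices to show that $\bar\eta=\int_P\eta_L\,dL$ is carried by countably many $C^1$ hypersurfaces. We have $\bar\eta(B(z,r))\lesssim r^{n-1}$, so $\bar\eta$ vanishes on $\mathcal H^{n-1}$-null sets.

Let $X_0$ be any compact set with $\bar\eta(X_0)>0$. By inner regularity, $d\eta_L\,dL$ gives positive mass to some compact set $\mathcal C\subset\mathcal E\cap(P\times X_0)$. Restricting $\eta_L$ to the sections of $\mathcal C$ gives a minimal family with $X\subset X_0$, to which (2) applies. We use this twice.

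The set
$$Z_+=\{z:\limsup_{r\to0}r^{1-n}\bar\eta(B(z,r))>0\}$$
has σ-finite $\mathcal H^{n-1}$-measure [12, Theorem 6.9]. Suppose that $\bar\eta(Z\setminus Z_+)>0$. By Egorov's theorem we can choose $X_0$ on which $r^{1-n}\bar\eta(B(z,r))\to0$ uniformly. Then $\max_Q\bar\nu(Q)=o(\delta^{n-1})$. Letting $\delta\to0$ and then $T\to\infty$ in (2) gives $\kappa=0$, a contradiction. So $Z_+$ carries $\bar\eta$.

Up to an $\mathcal H^{n-1}$-null set, $Z_+$ is the union of a purely unrectifiable Borel set and a subset of countably many $C^1$ hypersurfaces [12, Chapter 15]. If $\bar\eta$ charges the first part, we can choose $X_0$ purely unrectifiable with $\mathcal H^{n-1}(X_0)<\infty$. The Besicovitch–Federer theorem [12, Theorem 18.1] then says that $\mathcal H^{n-1}(\pi_\zeta X_0)=0$ for almost every $\zeta$. As $X_0$ is compact, dominated convergence gives $\omega(\delta)\to0$. Now (2) with $T=1$ gives $\kappa=0$, again a contradiction. ∎

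The next theorem is the main result.

**Theorem 3.2.** *Let $\Gamma:\mathbb R^m\to\mathbb R^k$ be a set-valued mapping. If*

(i) *$k\ge2$,*

(ii) *the graph of $\Gamma$ is σ-compact,*

*then for every $R>0$*
$$\int_{\|L\|\le R}\int_{|u|\le R}\int_{M_L(u)\cap B(0,R)}\ell_L(u,y)^{k-1}\,d\mathcal H^{k-1}(y)\,du\,dL\le C(\mathcal K,m,R). \tag{10}$$
*In particular, for almost every $L$ and $u$, the multifunction $M_L$ is approximately lower Lipschitz at $(u,y)$ for $\mathcal H^{k-1}$-almost every $y\in M_L(u)$.*

**Proof.** In this proof constants depend only on $\mathcal K,m,R$. Take $S_j$ from Theorem 3.1 and let $S=\bigcup_jS_j\cap B(0,R^2+2R)$. For $z\in S$ let $N(z)=(N_U,N_Y)$ be a unit normal to the first $S_j$ containing $z$, chosen in a Borel way. Put
$$q_L(z)=N_Y+L^{\top}N_U .$$
The Jacobian of $\Psi_L$ on $N^\perp$ equals $|\langle N,(Le_0,e_0)\rangle|=|\langle q_L,e_0\rangle|$. By the area formula,
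$$\eta_L|_S\le|q_L|\,\mathcal H^{n-1}|_{S\cap E_L}. \tag{11}$$

**I. A pointwise bound.** By (11), $\eta_L$-almost every point $z_0=\Phi_L(u_0,y_0)\in S$ has $q=q_L(z_0)\ne0$ and is a density point of $E_L\cap S_j$ in its hypersurface $S_j$. We show that at such a point
$$\ell_L(u_0,y_0)\le|N_U|/|q|. \tag{12}$$

The hypersurface $\Phi_L^{-1}(S_j)$ has normal $(N_U,q)$ at $(u_0,y_0)$. Nearby, it consists of the points
$$\big(u,\ y_0+x+\psi(u,x)\,q/|q|\big),\qquad x\in q^\perp\subset Y.$$
Here $\psi$ is $C^1$, and at $(u_0,0)$ we have $\psi=0$, $\nabla_x\psi=0$ and $\nabla_u\psi=-N_U/|q|$. The set $W$ of those $(u,x)$ which give a point of the graph of $M_L$ has density one at $(u_0,0)$.

Fix $\varepsilon>0$. Let $O$ be the set of $u$ for which there is no $x$ with $(u,x)\in W$ and $|x|\le\varepsilon|u-u_0|$. The product
$$\{u\in O:t/2<|u-u_0|\le t\}\times\{x\in q^\perp:|x|\le\varepsilon t/2\}$$
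misses $W$, so it has measure $o(t^{n-1})$. Its first factor therefore has measure $o(t^m)$, and $O$ has density zero at $u_0$. For $u\notin O$ tending to $u_0$,
$$\operatorname{dist}(y_0,M_L(u))\le\big(\varepsilon+|N_U|/|q|+o(1)\big)|u-u_0| .$$
This proves (12).

Put $G(z)=\{L\in P:z\in E_L,\ q_L(z)\neq0\}$. By Theorem 3.1, (1), (11) and (12), the left side of (10) is at most a constant times
$$\int_S\int_{G(z)}|N_U|^{k-1}|q_L|^{2-k}\,dL\,d\mathcal H^{n-1}(z). \tag{13}$$

**II. From cones to rays.** Choose $f_1,\dots,f_{2k-1}\in\mathcal K$ such that any $k$ of them are linearly independent. Then there is $c>0$ such that every $q\in Y$ satisfies $|\langle q,f_i\rangle|\ge c|q|$ for at least $k$ indices $i$. Let $c'=2\max_i|f_i|$.

Put $V_i(z)=\{Lf_i:L\in G(z)\}$. Fix $z$ with $N_U\ne0$, since other points do not contribute to (13). For $\rho\in2^{\mathbb Z}$ let
$$V_{i,\rho}=\{v\in V_i(z):c\rho\le|\langle N,(v,f_i)\rangle|\le c'\rho\}.$$
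This set lies in a fixed ball and in a slab of width $\lesssim\rho/|N_U|$. Hence $|V_{i,\rho}|\lesssim\rho/|N_U|$.

Note that $\langle q_L,f_i\rangle=\langle N,(Lf_i,f_i)\rangle$. So if $L\in G(z)$ and $\rho\le|q_L|<2\rho$, then $Lf_i\in V_{i,\rho}$ for all $i$ in some set $I$ of $k$ indices. For each such $I$, the map $L\mapsto(Lf_i)_{i\in I}$ is a linear isomorphism onto $U^k$. Consequently
$$|\{L\in G(z):\rho\le|q_L|<2\rho\}|\lesssim\sum_I\prod_{i\in I}|V_{i,\rho}|\lesssim\Big(\frac{\rho}{|N_U|}\Big)^{k-1}\sum_i|V_{i,\rho}| .$$
For fixed $i$ the sets $V_{i,\rho}$ have bounded overlap. Summing over $\rho$, we obtain
$$\int_{G(z)}|N_U|^{k-1}|q_L|^{2-k}dL\lesssim\sum_{i,\rho}\rho\,|V_{i,\rho}|\lesssim\sum_i\int_{V_i(z)}|\langle N,(v,f_i)\rangle|\,dv . \tag{14}$$

**III. Counting lines.** Fix $i$ and $v$ with $|v|\le R|f_i|$. Put $\zeta=(v,f_i)$ and $S_\zeta=\{z\in S:v\in V_i(z)\}$. Every point of $S_\zeta$ is minimal in $A$ for some cone containing $\zeta$. So $S_\zeta$ meets each line parallel to $\zeta$ at most once. The area formula gives
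$$\int_{S_\zeta}|\langle N,\zeta\rangle|\,d\mathcal H^{n-1}=|\zeta|\,\mathcal H^{n-1}(\pi_\zeta S_\zeta)\lesssim1 .$$
The set $\{(z,v):v\in V_i(z)\}$ is analytic and $\mathcal H^{n-1}|_S$ is σ-finite. We may therefore integrate (14) over $S$ and apply Fubini's theorem. This bounds (13) by a constant. ∎

The exponent in (10) cannot be raised, even if one asks only for finiteness at individual tilts.

**Theorem 3.3.** *Let $k\ge2$ and $R>0$. There is a set-valued mapping $\Gamma:\mathbb R^m\to\mathbb R^k$ with compact graph such that, for every $L$ with $\|L\|\le R$ and every $p>k-1$,*
$$\int_U\int_{M_L(u)}\ell_L(u,y)^p\,d\mathcal H^{k-1}(y)\,du=\infty .$$

**Proof.** Let first $m=1$. Linear changes of coordinates in $Y$ and $U$ affect the integral by bounded factors. So we may write $y=(x,t)\in\mathbb R^{k-1}\times\mathbb R$, assume that $\mathcal K\subset\{|x|\le t\}$, and consider only
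$$L(x,t)=\langle\alpha,x\rangle+\theta t,\qquad|\alpha|\le1,\quad|\theta|\le1 .$$

**I. The construction.** Choose $\rho_i\in(0,1/8)$ such that $\sum\rho_i$ is small but $\sum\rho_i^{\gamma}=\infty$ for all $\gamma<1$. Choose dyadic $r_i\le1/16$, very small compared with $\rho_i$, such that $r_{i+1}\le\rho_ir_i$.

At stage $i$ write $\rho=\rho_i$ and $r=r_i$. Divide the cube $[0,1]^k$ of the $(u,x)$-space into closed cells of side $16r$. Retain the cells which miss all slits of earlier stages, the slits being defined below.

Give each retained cell a label $(\alpha_c,\theta_c)$. Here $\alpha_c$ belongs to a $\rho$-net of the closed unit ball with $\lesssim\rho^{1-k}$ elements, and $\theta_c\in\{0,\rho,\dots,7\rho\}$. Distribute the labels as evenly as possible.

For a retained cell with centre $(u_c,x_c)$ put $g(u,x)=u-u_c-\langle\alpha_c,x-x_c\rangle$. Its *slit* is the set of its interior points with $|g|<13\rho r$. Its *sheets* are
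$$\Pi=\{(u,x,t):g(u,x)=\theta't,\ |x-x_c|\le r,\ r\le t\le2r\},\qquad\theta'\in(\theta_c+8\rho\mathbb Z)\cap[-2,2].$$
The sheets are pairwise disjoint and lie over the interior of the cell. Let the graph $A$ of $\Gamma$ be the closure of the union of all sheets.

The later cells which meet slits of stage $i$ lie in a set of volume $\lesssim\rho_i$. Since $\sum\rho_i$ is small, at least half of the cells are retained at every stage. As $r_i$ is small, each label is used $\gtrsim\rho_i^{k-1}r_i^{-k}$ times at stage $i$.

**II. Minimal sheets.** Say that $L$ *fits* $\Pi$ if $|\alpha-\alpha_c|\le\rho$ and $2\rho\le\theta-\theta'\le3\rho$. We show that then $\Pi\subset E_L$.

Let $z\in\Pi$, let $y\in\mathcal K\setminus\{0\}$ have last coordinate $\tau>0$, and write $z-(Ly,y)=(u',x',t')$. A direct computation gives
$$g(u',x')=\theta't'-\beta\tau\quad\text{with}\quad\rho\le\beta\le4\rho .$$
Suppose that this point lies in $A$. Then $t'\ge0$, so $\tau\le2r$, $|x'-x_c|\le3r$ and $|u'-u_c|\le7r+8\rho r<8r$. Thus $(u',x')$ is interior to the same cell. There are two cases.

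If $t'\ge r$, then $\tau\le r$ and $0<\theta't'-g(u',x')\le4\rho r<8\rho t'$. So the point lies on no sheet of this cell, a contradiction.

If $t'<r$, then $t'\le2r_{i+1}\le2\rho r$, and so $|g(u',x')|\le12\rho r$. The point lies over the slit. The slit is open and misses all later retained cells, which is again a contradiction.

**III. The integral.** Suppose that $L$ fits $\Pi$. Then $\Phi_L^{-1}(\Pi)$ is given by $u=\text{const}-\langle q,y\rangle$, where $q=(\alpha-\alpha_c,\theta-\theta')$ and $y$ ranges over a cylinder of volume $\gtrsim r^k$. We have $2\rho\le|q|\le4\rho$. By the coarea formula, this set has $d\mathcal H^{k-1}du$-measure $\gtrsim\rho r^k$.

Near each point $(u_0,y_0)$ of this set, the graph of $\Gamma_L$ coincides with it. Hence $\operatorname{dist}(y_0,\Gamma_L(u))\ge|u-u_0|/|q|$ for $u$ near $u_0$, and $\ell_L(u_0,y_0)\ge1/(4\rho)$.

For every $L$ and every stage there is a label such that $L$ fits a sheet in each cell with this label. So stage $i$ contributes at least a constant times
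$$\rho_i^{k-1}r_i^{-k}\cdot\rho_ir_i^k\cdot\rho_i^{-p}=\rho_i^{k-p}.$$
The sum diverges because $k-p<1$.

For $m>1$ take the product of $A$ with a large cube in the variables $u_2,\dots,u_m$. For $|u_2|,\dots,|u_m|<1$, the set $\Gamma_L(u)$ then depends only on $u_1$ and the first row of $L$. The same lower bounds hold. ∎

## 4 The graph of the minimal point multifunction

Theorem 3.1 ignores a null set of parameters and a null subset of each front. We now consider the whole graph.

**Theorem 4.1.** *If $k\ge2$ and the graph of $\Gamma:\mathbb R^m\to\mathbb R^k$ is σ-compact, then the graph of $M_L$ has Hausdorff dimension at most $m+k-1$ for almost every $L$.*

**Proof.** Suppose not. Then there are $s>n-1$ and $R$ such that $\mathcal H^s(E_L)>0$ for a non-null set of $L\in P$. For each such $L$, Frostman's lemma [12, Theorem 8.8] gives an integer $j$ and a probability measure $\nu$ on $\operatorname{cl}B(0,j)$ such that
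$$\nu(E_L)=1,\qquad\nu(B(z,r))\le jr^s\quad\text{for all }z,r.$$
For fixed $j$, the pairs $(L,\nu)$ with these properties form a Borel set. For some $j$ its projection to $P$ has positive measure.

By the Jankov–von Neumann theorem [11, Theorem 18.1], there is a measurable selection $L\mapsto\nu_L$ on this projection. Put $\nu_L=0$ elsewhere, and also on a null set, so as to make the selection Borel. Restrict it to a compact subset of $\mathcal E$ of positive mass. We obtain a minimal family of order $s$, contrary to Proposition 2.3(a). ∎

With two objectives this dimension bound cannot be improved to σ-finite area.

**Theorem 4.2.** *For every $n\ge3$ there is a compact set $A\subset\mathbb R^n$ such that, for every two-dimensional subspace $V$, the set*
$$\{z\in A:(z+V)\cap A=\{z\}\}$$
*has non-σ-finite $\mathcal H^{n-1}$-measure. The same is therefore true of $Min(A|C)$ for every two-dimensional pointed convex cone $C$. In particular, if $k=2$ and $A$ is the graph of $\Gamma$, then the graph of $M_L$ has non-σ-finite $\mathcal H^{m+1}$-measure for every $L$.*

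**Proof.** Let $\Xi$ be the unit sphere of $\mathbb R^3\times\{0\}\subset\mathbb R^n$. Every $V$ is orthogonal to some $\xi\in\Xi$. So it suffices to show, for each $\xi\in\Xi$, that the points of $A$ which are alone in their level set of $\langle\xi,\cdot\rangle$ form a set of non-σ-finite measure.

**I. A screen.** We begin with a classical use of Besicovitch sets (see [13]). Let $\mathcal B\subset\mathbb R^2$ be a null set containing a line in every direction [12, Chapter 18]. Choose a compact set $F\subset(0,1)^2\setminus(\mathcal B+\mathbb Q^2)$ of positive area. The image of $F$ under any nonzero linear functional is compact and omits a dense set of values. Put
$$\Sigma=\{\tfrac12\}\times F\times[\tfrac14,\tfrac34]^{n-3}.$$
Then $\mathcal H^{n-1}(\Sigma)>0$, and $\langle\xi,\Sigma\rangle$ is nowhere dense for every $\xi\in\Xi$. For a dyadic cube $Q$, let $\Sigma_Q$ be the image of $\Sigma$ under the homothety taking $[0,1)^n$ to $Q$.

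**II. The set.** Enumerate the closed axis-parallel cubes with dyadic rational vertices as $W_1,W_2,\dots$. We choose dyadic scales $1=\delta_0>\varepsilon_1>\delta_1>\varepsilon_2>\cdots$ by induction.

Take $\varepsilon_j\le2^{-j}\delta_{j-1}^n$ so small that $W_j$ is a union of closures of cubes from $\mathcal D_{\varepsilon_j}$. Let $\Sigma_j$ be the union of the sets $\Sigma_Q$ over these cubes. Each set $\langle\xi,\Sigma_j\rangle$ is compact and nowhere dense.

By compactness of $\Xi$ there is $w_j>0$ with the following property. For each $\xi\in\Xi$ and each $Q\in\mathcal D_{\varepsilon_j}$ contained in $[0,1)^n$, there is a number $c(\xi,Q)$ such that
$$|c(\xi,Q)-\langle\xi,c_Q\rangle|<\varepsilon_j/4,\qquad\operatorname{dist}\big(c(\xi,Q),\langle\xi,\Sigma_j\rangle\big)>w_j . \tag{15}$$
Take $\delta_j<\varepsilon_j$ with $2\sqrt n\,\delta_j<w_j$. Define the compact set
$$A=\{z\in[0,1]^n:\operatorname{dist}(z,\Sigma_j)\le\sqrt n\,\delta_j\text{ whenever }z\in\operatorname{int}W_j\}.$$

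**III. A measure for each direction.** Fix $\xi\in\Xi$. For $Q\in\mathcal D_{\varepsilon_j}$ contained in $[0,1)^n$, define a probability measure $\lambda_Q$ on $Q$ as follows. If $Q\subset W_j$, it is normalized $\mathcal H^{n-1}$ on $\Sigma_Q$. Otherwise it is normalized $\mathcal H^{n-1}$ on the disc
$$\{z\in B(c_Q,\varepsilon_j/2):\langle\xi,z\rangle=c(\xi,Q)\}.$$
In both cases a cube of side $t$ has $\lambda_Q$-measure $\lesssim(t/\varepsilon_j)^{n-1}$, uniformly in $j$.

Let $\mu_0$ be Lebesgue measure on $[0,1)^n$. Let $\mu_j$ have constant density on each $I\in\mathcal D_{\delta_j}$, with
$$\mu_j(I)=\mu_{j-1}(Q)\,\lambda_Q(I)\qquad\text{for }I\subset Q\in\mathcal D_{\varepsilon_j}.$$
The supports decrease. The mass of a dyadic cube of side at least $\varepsilon_{j+1}$ does not change after step $j$. Let $\mu$ be a weak limit of the $\mu_j$. It is a probability measure, and $\operatorname{supp}\mu\subset A$ by construction.

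We have $\mu_{j-1}(Q)\le(\varepsilon_j/\delta_{j-1})^n\le2^{-j}\varepsilon_j^{n-1}$. So a dyadic cube of side $t\in[\delta_j,\varepsilon_j]$ has $\mu_j$-measure $\lesssim2^{-j}t^{n-1}$. The same bound holds for $t\in[\varepsilon_{j+1},\delta_j]$, because $\mu_j$ is uniform on cubes of side $\delta_j$. Thus
$$\sup_z\mu(B(z,t))=o(t^{n-1})\qquad\text{as }t\to0 .$$
Hence $\mu$ vanishes on sets of finite $\mathcal H^{n-1}$-measure, and $\operatorname{supp}\mu$ has non-σ-finite $\mathcal H^{n-1}$-measure.

Finally, let $z\in\operatorname{supp}\mu$ and $z'\in A\setminus\{z\}$. Choose $j$ with $z'\in\operatorname{int}W_j$ and $z\notin W_j$. Then $\langle\xi,z\rangle$ is within $\sqrt n\,\delta_j$ of some $c(\xi,Q)$ with $Q\in\mathcal D_{\varepsilon_j}$. Also $\langle\xi,z'\rangle$ is within $\sqrt n\,\delta_j$ of $\langle\xi,\Sigma_j\rangle$. By (15), $\langle\xi,z\rangle\ne\langle\xi,z'\rangle$. ∎

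## 5 Final remarks

Let $\Omega\subset\mathbb R^d$ be closed, and let $f:\Omega\to\mathbb R^k$ and $g:\Omega\to\mathbb R^m$ be continuous. The set $A=\{(g(x),f(x)):x\in\Omega\}$ is σ-compact, and $M_L(u)$ is the set of minimal values of the problem
$$\mathcal K-\min\{f(x):x\in\Omega,\ g(x)-Lf(x)=u\}.$$
For $k\ge2$, Theorems 3.1, 3.2 and 4.1 apply to it with no convexity, smoothness or constraint qualification. The following examples, all with $m=1$, show that three restrictions in Theorem 3.2 are necessary.

**Example 5.1.** (One objective) Let $k=1$, $\mathcal K=\mathbb R_+$ and $A=C\times C$, where $C$ is the middle-thirds Cantor set. Then $M_L(u)=\{v(u)\}$ on the domain of $\Gamma_L$, where $v$ is the value function. Since $A$ has dimension greater than one, this domain has positive measure for almost every $L$, by Marstrand's projection theorem [12, Chapter 9].

Suppose that $\ell_L(u,v(u))<\infty$ on a non-null set. By [8, Theorem 3.1.8], $v$ agrees on a non-null set with a Lipschitz function $\tilde v$ on $\mathbb R$. There both $\tilde v(u)$ and $u+L\tilde v(u)$ take values in the null set $C$. So both have derivative zero almost everywhere on that set, which is impossible. Thus $\ell_L=\infty$ almost everywhere on the domain.

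**Example 5.2.** (No tilt) Fix $L_0$ for which the domain in Example 5.1 has positive measure. Let $\mathcal K=\mathbb R^2_+$ and $\Gamma'(u)=\{y:y_1+y_2\in\Gamma_{L_0}(u)\}$. This mapping has closed graph, and its minimal points form the line $y_1+y_2=v(u)$. So for $\Gamma'$ we have $\ell_0=\infty$ on the whole front, for almost every $u$ in the domain.

**Example 5.3.** (Exceptional parameters) Let $\mathcal K=\mathbb R^2_+$, $e=(1,1)$ and
$$\Pi=\{(u,y):|u|\le1,\ |y_1|\le1,\ y_1+y_2=0\}.$$
Let $A$ be the union of $\Pi$ and of finite $4^{-j}$-nets of the sets $\Pi-(0,2^{-j}e)$, $j\ge2$. This set is compact. For any $L$ and all but countably many $u$, the front $M_L(u)$ is the whole slice of $\Phi_L^{-1}(\Pi)$.

Let $\Phi_L(u_0,y_0)$ lie in the relative interior of $\Pi$. For large $j$ the $j$-th net contains a point $\Phi_L(u_j,y_j)$ with $|u_j-u_0|\lesssim4^{-j}$ and $|y_j-y_0+2^{-j}e|\le4^{-j}$. The point $y_j$ strictly dominates every point of $B(y_0,2^{-j-1})$. Hence $\operatorname{dist}(y_0,M_L(u_j))\ge2^{-j-1}$, and no Lipschitz estimate holds for all $u$ near $u_0$.
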